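# Optimal Replay in High-dimensional Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best generalization achievable in continual learning of high-dimensional generalized linear models when the learner may both regularize and replay. Between tasks, the learner keeps an arbitrary state of $o(d^2)$ bits and a buffer of $\beta d$ past samples, selected in any way. We assume a Gaussian teacher, Gaussian features with arbitrary bounded task covariances, and smooth log-concave likelihoods. We prove that the smallest achievable loss converges to the value of an explicit stopping problem for scalar martingales. The optimum is reached by a quadratic regularizer together with a rule that keeps or discards each sample based on two numbers. In linear regression, no selection rule beats random selection within each task. In low-noise classification over long horizons, random replay loses a factor of $4$ against joint training for every fixed $\beta$, whereas optimal replay loses only $1+O(e^{-c\beta^2})$.

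## 1 Introduction

A continual learner has two main ways to protect what it has learned. It can *regularize* toward a summary of earlier tasks (Kirkpatrick et al., 2017), and it can *replay* some of their samples (Chaudhry et al., 2019). A system that does both must decide what to put in the summary and which samples to keep.

Theory has mostly approached these decisions one algorithm at a time. Karpel et al. (2026a) computed the generalization loss of L2-regularized continual linear regression in high dimensions and showed that the best fixed strength over $T$ tasks scales as $T/\ln T$. Later work treated early stopping, diagonal penalties and classification (Karpel and Soudry, 2026; Karpel et al., 2026b). Analyses of replay likewise fix the learner and the sampling rule (Banayeeanzade et al., 2025). Such results tune a method, but leave open how much better another method could do.

We optimize over *all* methods with a given memory. The learner may compute for as long as it likes, store any summary of $o(d^2)$ bits, and fill a buffer of linear size by any procedure. Replay is what makes this difficult. The buffer holds $\Theta(d^2)$ real numbers, which places it outside the reach of lower bounds for subquadratic memory. The buffer is also chosen adaptively, so the retained samples are neither independent nor Gaussian.

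Nevertheless, the answer is simple. A discarded sample is worth exactly one quadratic penalty, whose quality depends on what the learner knew at the moment of discarding. Replay postpones that moment, so optimal replay is an optimal stopping problem.

**Summary of our contributions.**

1. For every way of selecting the buffer, an explicit quadratic regularizer is asymptotically optimal among all summaries of $o(d^2)$ bits (Theorem 3).
2. We find the exact optimal loss over all learners and all selection procedures (Theorem 5). The result covers regression and classification, non-commuting task covariances, and multiple teachers.
3. In linear regression, only the *number* of samples kept from each task matters (Corollary 8).
4. In low-noise classification, a well-chosen buffer whose size does not grow with $T$ nearly matches joint training, and a random buffer does not (Theorem 9).

## 2 Setting: Continual Learning with Regularization and Replay

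**Learning tasks in a sequence.** Task $s\in[T]$ consists of $n_s$ samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. It has a convex loss $\ell_s(y,z)$ and a feature covariance $\Sigma_s/d$. For a sample $i$ from task $s$ we write $\ell_i(z)=\ell_s(y_i,z)$. We also write $\|w\|_\Sigma^2=w^\top\Sigma w$.

**Definition 1 (Learner).** At step $t$, an $(m,\beta)$-learner sees its state $M_{t-1}\in\{0,1\}^m$ and the *live* samples $\mathcal A_t$. These consist of task $t$ and the buffer $\mathcal B_{t-1}$, where $\mathcal B_0=\emptyset$. Using arbitrary randomized functions of what it sees, it produces an estimate $\hat w_t$, a state $M_t$, and a buffer $\mathcal B_t\subseteq\mathcal A_t$ with $|\mathcal B_t|\le\beta d$.

We compare all such learners with the following scheme. Brackets $\langle\cdot\rangle$ denote averages over $w\sim\mu_t$, and derivatives of $\ell_i$ are evaluated at $x_i^\top w$.

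> **Scheme 1: Quadratic Regularization with Replay**
>
> Initialize the penalty $\Omega(w)=\frac12\|w\|^2$. For $t=1,\dots,T$:
>
> 1. **Fit.** Let $\mu_t(w)\propto\exp\big(-\Omega(w)-\sum_{i\in\mathcal A_t}\ell_i(x_i^\top w)\big)$ and output $w_t=\langle w\rangle$.
> 2. **Score.** Let $\hat v_s=\langle\|w-w_t\|^2_{\Sigma_s}\rangle/d$. For each live sample $i$, from task $s$, set
> $$\bar g_i=-\langle\ell_i'\rangle,\qquad \bar\kappa_i=\langle\ell_i''\rangle-\operatorname{Var}_{\mu_t}(\ell_i'),\qquad \omega_i=x_i^\top w_t-\hat v_s\bar g_i .$$
> 3. **Select** the buffer $\mathcal B_t\subseteq\mathcal A_t$.
> 4. **Absorb** each $i\in\mathcal A_t\setminus\mathcal B_t$, from task $s$, into the penalty:
> $$\Omega(w)\leftarrow\Omega(w)-\bar g_i\,x_i^\top w+\frac{\bar\kappa_i}{2d}\|w-w_t\|_{\Sigma_s}^2 .$$

The number $\omega_i$ plays the role of a leave-one-out prediction. The Hessian of $\Omega$ has the form $I+\sum_s\lambda_s\Sigma_s$ with $\lambda_s\ge0$. The penalty is therefore described by $d+T$ numbers, which we round to $O(d\log d)$ bits in total.

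### 2.1 Statistical Setup: High-Dimensional Random Design with Generalized Linear Teachers

**Data model.** The teacher is $w^\star\sim\mathcal N(0,I_d)$. In task $s$, the features are independent $\mathcal N(0,\Sigma_s/d)$ vectors. Given $z=x^\top w^\star$, the label has density $e^{-\ell_s(y,z)}$ with respect to a fixed measure on a closed subset of $\mathbb R$. The learner knows the model. With primes denoting derivatives in $z$, we assume that $\ell_s,\ell_s',\ell_s''$ are continuous and that
$$0<\ell_s''\le C,\quad |\ell_s'''|\le C,\quad |\ell_s'(y,0)|\le C(1+|y|),\quad \mathbb E[|y|^k\mid z]\le C_k(1+|z|^k)\ \text{ for all }k.$$

We fix $T$ and let $d\to\infty$ with $n_s/d\to\alpha_s\in(0,\infty)$. A further positive semidefinite matrix $\Sigma_0$ specifies the test metric. For $0\le s\le T$, we assume that $\|\Sigma_s\|_{\rm op}\le C$ and that the limits
$$V_s(\gamma)=\lim_{d\to\infty}\frac1d\operatorname{Tr}\Big[\Sigma_s\Big(I+\sum_{r=1}^T\gamma_r\Sigma_r\Big)^{-1}\Big],\qquad\gamma\in[0,\infty)^T,$$
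exist, with $V_s(0)>0$. Such limits always exist along a subsequence. We call the model *isotropic* if every $\Sigma_s$ equals $I$, in which case $V_s(\gamma)=1/(1+\sum_r\gamma_r)$.

**Implications of the data model.** Linear regression with Gaussian noise, logistic regression and probit regression all qualify, and different tasks may use different losses. The covariances may be singular and need not commute. This also covers multiple Gaussian teachers, whether i.i.d. around a common mean or following a Gauss–Markov chain. Stack their independent components into $w^\star$, and let $\Sigma_s$ pick out the combination that labels task $s$.

**Metrics of interest.**

**Definition 2 (Generalization Loss).** For an estimate $\hat w$, let $G(\hat w)=\frac1d\,\mathbb E\|\hat w-w^\star\|^2_{\Sigma_0}$.

For example, $\Sigma_0=\frac1T\sum_s\Sigma_s$ gives the squared prediction error for $z$, averaged over all tasks.

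## 3 Generalization Analysis and Optimal Replay

Our first result settles what the summary should contain.

**Theorem 3 (Optimal Regularization under Any Replay).** *Take any $(m,\beta)$-learner with $m=o(d^2)$, and run Scheme 1 with the buffers that this learner selects. Then, for every $t\le T$,*
$$G(\hat w_t)\ge G(w_t)-o(1).$$

It remains to choose the buffers. We describe that problem through the life of one sample.

**The scalar model.** Fix a task $s$ and variances $V_s(0)\ge v_{s,s}\ge\dots\ge v_{s,T}>0$. For a standard Brownian motion $W$, let
$$\omega_t=W\big(V_s(0)-v_{s,t}\big),\qquad z=W\big(V_s(0)\big),\qquad y\sim e^{-\ell_s(\cdot,z)}.$$
Thus $\omega_t$ is the prediction of $z$ at step $t$, and $v_{s,t}$ is its error variance. With $\xi\sim\mathcal N(0,1)$, define
$$g_s(y,\omega,v)=\partial_\omega\log\mathbb E\,e^{-\ell_s(y,\omega+\sqrt v\xi)},\qquad \kappa_s=-\partial_\omega g_s .$$
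Write $g_{s,t}$ and $\kappa_{s,t}$ for their values at $(y,\omega_t,v_{s,t})$. The sequence $g_{s,t}=-\mathbb E[\ell_s'(y,z)\mid y,\omega_t]$ is a martingale in $t$.

A *replay rule* is a family of measurable functions $p_{s,t}(y,\omega)\in[0,1]$, for $s\le t<T$. A sample that is live at step $t$ is kept with probability $p_{s,t}(y,\omega_t)$. Let $\tau_s\in\{s,\dots,T\}$ be the last step at which it is live. The variances are tied to the rule by
$$v_{s,t}=V_s(\gamma_t),\qquad \gamma_{s,t}=\alpha_s\,\mathbb E\big[g_{s,\tau_s\wedge t}^2\big]\qquad(s\le t),\tag{1}$$
where $\gamma_t=(\gamma_{s,t})_{s\in[T]}$ and $\gamma_{s,t}=0$ for $s>t$. The rule is *feasible* if
$$\sum_{s\le t}\alpha_s\Pr(\tau_s>t)\le\beta\qquad\text{for all }t<T.\tag{2}$$

**Lemma 4 (The Scalar Model Is Well Posed).** *For every replay rule, (1) has exactly one solution with $\gamma_1\le\dots\le\gamma_T$ coordinatewise. Moreover, $\mathbb E[g^2_{s,\tau_s\wedge t}]=\mathbb E[\kappa_{s,\tau_s\wedge t}]$.*

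**Theorem 5 (Optimal Generalization with Replay).** *Let $G_T^\star(\beta)$ be the infimum of $V_0(\gamma_T)$ over feasible replay rules.*

*(a) Every $(m,\beta)$-learner with $m=o(d^2)$ satisfies $\liminf_{d\to\infty}G(\hat w_T)\ge G_T^\star(\beta)$.*

*(b) For every $\epsilon>0$ there is a replay rule with the following property. Run Scheme 1, keep each live sample with probability $p_{s,t}(y_i,\omega_i)$, and thin the buffer uniformly if it overflows. This learner uses $O(d\log d)$ bits and satisfies $\limsup_{d\to\infty}G(w_T)\le G_T^\star(\beta)+\epsilon$.*

**Interpretation.** By (1), the learner behaves as if it had posterior precision $I+\sum_s\gamma_{s,t}\Sigma_s$. Each sample contributes the square of its martingale, stopped when the sample is discarded. Keeping a sample for one more step raises its expected contribution by
$$\operatorname{Var}(g_{s,t+1}\mid y,\omega_t).\tag{3}$$
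A sample is therefore worth replaying to the extent that *its gradient may still change*. A large gradient alone is no reason to keep it, because the penalty can store that gradient. For the last selection, (3) is exactly the right ranking.

**Corollary 6 (Which Samples to Keep).** *In the isotropic model, fix the rule up to step $T-2$. An optimal rule at step $T-1$ fills the buffer with the live samples that have the largest values of (3), computed at the resulting final variance. In particular, this describes the optimal learner for two tasks.*

**Proof sketch.** We show that the posterior of $w^\star$, given more information than the learner has, stays within Wasserstein distance $o(\sqrt d)$ of $\mu_t$. The main step concerns the discarded samples. The state and the selection reveal only $o(d^2)$ nats about their features. By a transport inequality, these features are close in Frobenius norm to a fresh Gaussian matrix. After a rank-two correction, substituting the fresh matrix barely moves $\mu_t$. Gaussian integration by parts along columns then shows that averaging over the fresh matrix produces the penalty in Step 4. The same calculation along rows identifies the posterior of each $x_i^\top w^\star$. Consistency of these posteriors over time forces every selection procedure to act as a replay rule. Full proofs are in Apps. B and C.

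**Sanity check.**

**Example 7 (No Replay and Full Replay).** Consider isotropic linear regression with noise variance $\sigma^2$, $\alpha_s=\alpha$ and $\beta=0$. Then (1) reads $1/v_t=1/v_{t-1}+\alpha/(\sigma^2+v_t)$ with $v_0=1$. Scheme 1 becomes the L2 scheme of Karpel et al. (2026a), with the time-varying strength $\lambda=\sigma^2/v_{t-1}$. Solving for $v_t$ gives
$$v_t/v_{t-1}=\tfrac12\Big(1-\alpha-\lambda+\sqrt{\lambda^2+2\lambda(1+\alpha)+(1-\alpha)^2}\Big),$$
which agrees with their closed form for one step. At the other extreme, suppose that nothing is discarded and all tasks are isotropic with a common loss. Then (1) is the fixed-point equation of Bayes-optimal joint training (Barbier et al., 2019).

### 3.1 Special Case: Linear Regression

Let $y=z+\mathcal N(0,\sigma_s^2)$. Then $\kappa_s=1/(\sigma_s^2+v)$ does not depend on the sample.

**Corollary 8 (Selection Does Not Help in Regression).** *Consider a learner with $m=o(d^2)$. Suppose that the fraction of each task held in each buffer converges in probability to a constant. Then the learner is asymptotically no better than Scheme 1 with the same fractions drawn at random. In the isotropic model with $\alpha_s=\alpha$ and $\sigma_s=\sigma$, we have $G_T^\star(\beta)=v_T$, where $v_0=1$ and*
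$$\frac1{v_t}=\frac1{v_{t-1}}+\frac{\alpha+b_{t-1}}{\sigma^2+v_t}-\frac{b_{t-1}}{\sigma^2+v_{t-1}},\qquad b_t=\min(\beta,\alpha t).$$

Within a task, selection by residual, leverage or diversity thus gains nothing in this model. If $\alpha+\beta<1$ and the buffer is full, then $v_t/v_{t-1}\to1-\alpha/(1-\beta)$ as $\sigma\to0$. In that limit, replay has the effect of reducing the dimension from $d$ to $(1-\beta)d$.

### 3.2 Special Case: Low-Noise Classification

Consider the isotropic model with $\alpha_s=\alpha$ and $y=\operatorname{sign}(z+\sigma\xi)$. Let $G_T^{\rm joint}=G_T^\star(\alpha T)$ be the optimal loss of joint training. Let $G_T^{\rm rand}(\beta)$ be the limiting loss of Scheme 1 when each buffer is a uniformly random subset of the live samples, of the largest allowed size. By Theorem 3, no learner with $m=o(d^2)$ does better with those buffers.

**Theorem 9 (Selection Closes the Gap to Joint Training).** *There are $c,C>0$, depending only on $\alpha$, such that for every $\beta\ge0$,*
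$$\lim_{T\to\infty}\lim_{\sigma\to0}\frac{G_T^{\rm rand}(\beta)}{G_T^{\rm joint}}=4,\qquad \limsup_{T\to\infty}\limsup_{\sigma\to0}\frac{G_T^\star(\beta)}{G_T^{\rm joint}}\le1+Ce^{-c\beta^2}.$$

The second bound is achieved by keeping a sample for as long as $|\omega_t|\le K\sqrt{v_t}$, with $K$ proportional to $\beta$. Proofs of Corollaries 6 and 8 and Theorem 9 are in App. D.

> **Take-Home Message: Combining Regularization with Replay.** Replay the samples whose gradients are still uncertain, and absorb the rest into the penalty. For isotropic tasks the optimal penalty is L2, namely $\frac\lambda2\|w-a\|^2$. Its anchor is $a=w_t-\lambda^{-1}\sum_{i\in\mathcal B_t}\bar g_ix_i$, because $\langle\nabla\log\mu_t\rangle=0$. The shift away from the previous iterate prevents the replayed samples from being counted twice.

## 4 Related Work and Discussion

To our knowledge, Theorem 5 is the first exact characterization of optimal replay over all selection procedures and all subquadratic summaries.

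| Paper | Learners covered | Replay | Result |
|---|---|---|---|
| Karpel et al. (2026a) | Fixed-strength L2 | None | Exact loss, best strength |
| Karpel and Soudry (2026) | Early stopping, diagonal penalties | None | Exact loss, best step size |
| Banayeeanzade et al. (2025) | A fixed linear learner | Not optimized | Exact loss |
| Manoel et al. (2017) | Those that retain coordinatewise marginals | None | Optimum within this class |
| **This paper** | All with $o(d^2)$ bits | Any $\beta d$ samples | Exact optimum |

**Bayesian continual learning.** Replacing a likelihood factor by a quadratic is the idea of assumed density filtering (Opper, 1998). Manoel et al. (2017) developed its high-dimensional mini-batch version, which is the closest precursor of (1) at $\beta=0$. They allow more general priors, but restrict what the learner retains. Combining an approximate posterior with stored samples is also an established design (Nguyen et al., 2018; Kurle et al., 2020; Pan et al., 2020; Khan and Swaroop, 2021). Kurle et al. keep samples that a Gaussian factor represents poorly, and Pan et al. keep samples with large loss curvature. Both heuristics resemble (3). Scheme 1 belongs to this family, and our contribution is the matching lower bound and the optimal rule.

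**Memory lower bounds.** Chen et al. (2022) proved worst-case memory lower bounds for continual learning, and Li et al. (2025) studied the memory cost of structured regularizers. Sharan et al. (2019), OpenAI (2026) and Pensia et al. (2027) proved memory–sample tradeoffs for high-dimensional problems. These results concern rates and do not optimize a replay buffer.

**Online learning and data selection.** The factor $4$ in Theorem 9 corresponds to the classical factor $2$ in misclassification rate between online and batch perceptron learning (Opper and Haussler, 1991; Kinouchi and Caticha, 1992). We show that it survives random replay and that selection nearly removes it. Sorscher et al. (2022) and Kolossov et al. (2024) studied data selection when rejected samples are lost entirely. Here they still contribute through the penalty, which changes the selection criterion.

**Techniques.** The use of transport inequalities in converse proofs goes back to Marton (1986); see also Polyanskiy and Wu (2016). Our integrations by parts follow the cavity method, whose combination with log-concavity appears in Talagrand (2011) and Barbier et al. (2025).

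**Future directions.** Our proofs need Gaussian features and log-concave posteriors, so they do not cover feature learning in neural networks. We also take $d\to\infty$ before $T\to\infty$. Finally, the buffer holds raw samples. Synthetic samples and low-rank Hessian sketches can use $\Theta(d^2)$ bits in other ways and may do better.

## Appendix A. Notation and Standard Tools

Write $x_i=\Sigma_s^{1/2}\xi_i/\sqrt d$ with $\xi_i\sim\mathcal N(0,I_d)$. Differentiating the normalization of the label density gives $\mathbb E[\ell'\mid z]=0$ and $\mathbb E[\ell''-\ell'^2\mid z]=0$. Since $\ell''\le C$, the label laws at $z$ and $z'$ satisfy
$$\mathrm{KL}\big(e^{-\ell(\cdot,z)}\,\|\,e^{-\ell(\cdot,z')}\big)\le C(z-z')^2.\tag{4}$$

We use the following standard facts about a law $\mu\propto e^{-U}$ with $\nabla^2U\succeq I$ (see Bakry et al., 2014).

- **(F1) Concentration.** We have $\operatorname{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2$, and Lipschitz functions are sub-Gaussian. In particular, an $L$-Lipschitz vector-valued function has covariance at most $L^2I$.
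- **(F2) Talagrand and log-Sobolev inequalities.** For any $\nu$, $\;W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu\|\nabla\log(d\nu/d\mu)\|^2$.
- **(F3) Brascamp–Lieb inequality.** We have $\operatorname{Var}_\mu f\le\mathbb E_\mu[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$.

Apply (F3) to $f=\ell_i'(x_i^\top w)$, using $\nabla^2U\succeq I+\ell_i''x_ix_i^\top$. This gives $0\le\bar\kappa_i\le C$, so by induction (F1)–(F3) apply to every $\mu_t$. With probability tending to one, the Hessian is also bounded above. The Cramér–Rao inequality then bounds $\hat v_s$ away from zero.

**Moments.** A sample from $\mu\propto e^{-U}$ has norm at most $\|\nabla U(0)\|+O(\sqrt d)$ in every $L^k$. The operator norm of the Gaussian feature matrix with rows $\xi_i$, and the norm of the label vector, are $O(\sqrt d)$ in every $L^k$. By induction on $t$, the same holds for all vectors below. After normalization, convergence in probability and in $L^2$ are therefore interchangeable. We write $a\approx b$ if $\mathbb E\|a-b\|^2=o(d)$ for vectors, and if $\mathbb E|a-b|^2=o(1)$ for scalars. For a random quantity, "bounded" means bounded in every $L^k$.

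## Appendix B. Proving Theorem 3

### B.1 An enlarged history

We give the learner extra information, in the form of a history $\mathcal H_t$ defined recursively. Let $\mathcal H_0$ contain the learner's random coins. Let $\mathcal F_t$ be generated by $\mathcal H_{t-1}$, the labels of task $t$, and $(\xi_i)_{i\in\mathcal A_t}$.

Consider an $\mathcal F_t$-measurable set $\mathcal D\subseteq\mathcal A_t$. For each task $s$, let $\Xi_s$ have as rows the $\xi_i$ with $i\in\mathcal D$ from that task. For a point $w$, define the vectors
$$u_s=\Sigma_s^{1/2}w,\qquad z_s=\Xi_su_s/\sqrt d,\qquad g_s=\big(-\ell_i'(z_{s,i})\big)_i .$$
Bars denote their $\mu_t$-averages. Let $P_s$ and $R_s$ project onto the orthogonal complements of $\bar u_s$ and $\bar g_s$, and put
$$F_s=\Xi_s-R_s\Xi_sP_s .$$
The matrix $F_s$ has rank at most two. It satisfies $F_s\bar u_s=\Xi_s\bar u_s$ and $F_s^\top\bar g_s=\Xi_s^\top\bar g_s$.

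The *record of $\mathcal D$* consists of $\mathcal D$, $w_t$, the numbers computed in Step 2, the matrices $F_s$, and the penalty $\Omega_{\mathcal D}$ obtained by absorbing $\mathcal D$. It has $O(d)$ coordinates. We round them to multiples of $d^{-2}$, and we define $P_s,R_s$ from the rounded vectors. The record then has entropy $O(d\log d)$. Rounding changes every vector below by $o(\sqrt d)$, and we suppress it from the notation.

Finally, let $\mathcal H_t$ consist of $\mathcal H_{t-1}$, the labels of task $t$, the state $M_t$, and the record of $\mathcal A_t\setminus\mathcal B_t$. Everything that the learner or the scheme computes at step $t$ is $\mathcal F_t$-measurable.

**Proposition B.1.** *For every $t$, $\;\mathbb E\,W_2^2\big(\operatorname{Law}(w^\star\mid\mathcal F_t),\mu_t\big)=o(d)$.*

The proposition gives $w_t\approx\mathbb E[w^\star\mid\mathcal F_t]$. This conditional mean minimizes $G$ among $\mathcal F_t$-measurable estimates, so Theorem 3 follows.

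### B.2 Resampling the discarded features

Fix $t$ and $\mathcal D$. Let $\mathcal H$ consist of $\mathcal H_{t-1}$, the labels of task $t$, $M_t$, the record of $\mathcal D$, and optionally $O(d)$ further $\mathcal F_t$-measurable bits. Let $\mathcal G\subseteq\mathcal F_t$ be generated by $\mathcal H$ and $(\xi_i)_{i\in\mathcal A_t\setminus\mathcal D}$.

By (4), the mutual information between all features and all labels is $O(d)$. The coins are independent of the data, and the rest of $\mathcal H$ has entropy $o(d^2)$. The information in $\mathcal H$ about all the $\xi_i$ is therefore $o(d^2)$. The index sets are determined by $\mathcal H$, so the chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}((\Xi_s)_s\mid\mathcal G)\,\|\,\text{standard Gaussian}\big)=o(d^2).$$
By (F2), we can couple the $\Xi_s$ with matrices $N_s$ that are independent standard Gaussians given $\mathcal G$, in such a way that $\mathbb E\|\Xi_s-N_s\|_F^2=o(d^2)$. Define
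$$Y_s=R_sN_sP_s,\qquad \Xi_s'=F_s+Y_s .$$
Let $\mu'$ be $\mu_t$ with each $\Xi_s$ replaced by $\Xi_s'$. Draw $(w,w')$ from an optimal coupling of $\mu_t$ and $\mu'$. Compute $u_s,z_s,g_s$ from $(\Xi_s,w)$, and $u_s',z_s',g_s'$ from $(\Xi_s',w')$.

We now omit the index $s$. Sums over $i$ run over the samples in $\mathcal D$ from task $s$.

**Lemma B.2.** *Let $B=R\,\mathbb E_{\mu'}[g'u'^\top]P/d$. Then:*

1. $w'\approx w$, $\;z'\approx z$, *and* $g'\approx g$.
2. $Pu'\approx u'-\bar u$, $\;Rg'\approx g'-\bar g$, $\;Fu'/\sqrt d\approx\bar z$, *and* $F^\top g'/\sqrt d\approx\Xi^\top\bar g/\sqrt d$.
3. $\|Pu'\|^2/d\approx\hat v$, *and* $\big(\sum_i\ell_i''(z_i')-\|Rg'\|^2\big)/d\approx\sum_i\bar\kappa_i/d$.
4. $\|B\|_{\rm op}\approx0$.

**Proof.** Let $\Delta=\Xi-\Xi'=R(\Xi-N)P$. Then $\Delta\bar u=0$, $\Delta^\top\bar g=0$ and $\mathbb E\|\Delta\|_F^2=o(d^2)$. By (F1), $u$ and $g$ have bounded covariance under $\mu_t$. So $\langle\|\Delta u\|^2\rangle$ and $\langle\|\Delta^\top g\|^2\rangle$ are at most bounded multiples of $\|\Delta\|_F^2$, and
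$$\Delta u/\sqrt d\approx0,\qquad\Delta^\top g/\sqrt d\approx0.\tag{5}$$
The gradient of $\log(d\mu_t/d\mu')$ at $w$ is the sum over tasks of
$$\Sigma^{1/2}\big(\Delta^\top g+\Xi'^\top(g-\tilde g)\big)/\sqrt d ,$$
where $\tilde g$ is computed from $(\Xi',w)$. We have $\|g-\tilde g\|\le C\|\Delta u\|/\sqrt d$, and $\|\Xi'\|_{\rm op}/\sqrt d$ is bounded. Thus (5) and (F2), applied to $\mu'$, give $w'\approx w$. Then $z'-z=(\Xi'(u'-u)-\Delta u)/\sqrt d\approx0$, and hence $g'\approx g$. This proves part 1.

By part 1, it suffices to prove parts 2 and 3 for the unprimed vectors. The matrices $I-P$, $I-R$ and $F/\sqrt d$ have rank at most two and bounded norm. Applied to the fluctuations $u-\bar u$ or $g-\bar g$, they therefore produce vectors of bounded norm. This gives part 2.

By (F1), the quantities $\|u-\bar u\|^2/d$, $\|g-\bar g\|^2/d$ and $\sum_i\ell_i''(z_i)/d$ concentrate around their $\mu_t$-means. This gives part 3.

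Finally, $\mathbb E_{\mu'}[g'u'^\top]$ is the product of the means plus a cross-covariance of bounded operator norm. Since $P\,\mathbb E_{\mu'}u'\approx P\bar u=0$, part 4 follows. ∎

Condition on $\mathcal G$, on $w'$, and on the matrices $Y$ of the other tasks. On the space $\{A:A=RAP\}$, the density of $Y$ is then proportional to $e^{-\|Y\|_F^2/2}\mu'(w')$. Its logarithmic gradient is
$$-Y+Rg'u'^\top P/\sqrt d-\sqrt d\,B,$$
where the last term comes from the normalizing constant of $\mu'$. Let $D(Y)$ be a $C^1$ vector field on this space that, together with its derivative, grows at most polynomially. Integration by parts gives
$$\mathbb E\Big[\operatorname{Tr}\Big(D^\top\big(Y-g'u'^\top/\sqrt d+\sqrt d\,B\big)\Big)-\operatorname{div}D\;\Big|\;w',\mathcal G\Big]=0.\tag{6}$$

### B.3 Discarded samples become a quadratic penalty

Let $\mu_{\mathcal D}(w)\propto\exp\big(-\Omega_{\mathcal D}(w)-\sum_{i\in\mathcal A_t\setminus\mathcal D}\ell_i(x_i^\top w)\big)$. This law is $\mathcal G$-measurable.

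**Lemma B.3.** $\;\mathbb E\,W_2^2\big(\mathbb E[\mu_t\mid\mathcal G],\mu_{\mathcal D}\big)=o(d)$.

**Proof.** Let $\nu=\mathbb E[\mu'\mid\mathcal G]$, the conditional law of $w'$. Since $w\approx w'$, it suffices to compare $\nu$ with $\mu_{\mathcal D}$. The score of a mixture is the conditional mean of the scores. Hence $\nabla\log(d\nu/d\mu_{\mathcal D})(w')$ is the sum over tasks of
$$\Sigma^{1/2}\,\mathbb E\Big[\frac{F^\top g'-\Xi^\top\bar g}{\sqrt d}+\frac{Y^\top g'}{\sqrt d}+\frac{\sum_i\bar\kappa_i}{d}(u'-\bar u)\;\Big|\;w',\mathcal G\Big].\tag{7}$$
The first term is $\approx0$ by Lemma B.2.

For the second term, use (6) with $D=Rg'a^\top$, where $a=Pa$ is fixed. With $L=\operatorname{diag}(\ell_i''(z_i'))$, the divergence is $-\operatorname{Tr}(RL)\,a^\top u'/\sqrt d$. Therefore
$$\mathbb E\Big[\frac{Y^\top g'}{\sqrt d}\,\Big|\,w',\mathcal G\Big]=\mathbb E\Big[\frac{\|Rg'\|^2-\operatorname{Tr}(RL)}{d}\,Pu'-B^\top g'\,\Big|\,w',\mathcal G\Big].$$
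We have $|\operatorname{Tr}(RL)-\operatorname{Tr}L|\le C$. By Lemma B.2, the right side thus cancels the last term of (7), up to an error $\approx0$. So (7) is $\approx0$, and (F2) completes the proof. ∎

### B.4 Proof of Proposition B.1

We use induction on $t$. For $t=1$, $\mu_1$ is the exact posterior.

Assume the claim at step $t$. Take $\mathcal D=\mathcal A_t\setminus\mathcal B_t$ and no optional bits, so that $\mathcal F_{t+1}$ is generated by $\mathcal G$ and task $t+1$. Convexity of $W_2^2$ and Lemma B.3 give
$$\mathbb E\,W_2^2\big(\operatorname{Law}(w^\star\mid\mathcal G),\mu_{\mathcal D}\big)=o(d).$$
Before drawing task $t+1$, couple $w^\star$ with a vector $w^\circ\approx w^\star$ whose law given $\mathcal G$ is $\mu_{\mathcal D}$.

Compare the true joint law of $(\mathcal G,w^\circ,\text{task }t+1)$ with a reference law in which $w^\circ$ generates the new labels. By convexity of KL and (4), the divergence of the true law from the reference law is at most $C\,\mathbb E\|w^\star-w^\circ\|^2=o(d)$. Under the reference law, the posterior of $w^\circ$ is exactly $\mu_{t+1}$. The chain rule therefore yields
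$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(w^\circ\mid\mathcal F_{t+1})\,\|\,\mu_{t+1}\big)=o(d).$$
Now apply (F2) and $w^\circ\approx w^\star$. ∎

## Appendix C. Proving the Main Result (Theorem 5)

### C.1 Proof of Lemma 4

Fix a task in the scalar model and drop its index. We have
$$g=\mathbb E[-\ell'\mid y,\omega],\qquad\kappa-g^2=\mathbb E[\ell''-\ell'^2\mid y,\omega].$$
Both are mean-zero martingales as $v$ decreases. Optional stopping gives $\mathbb E[g^2_{\tau\wedge t}]=\mathbb E[\kappa_{\tau\wedge t}]$.

Next, $v\kappa=1-\operatorname{Var}(z\mid y,\omega)/v$. Together with (F3) and $0<\ell''\le C$, this gives $0<\kappa\le\min(C,1/v)$. Condition on the label and on the path up to some time. Let $k(v)$ be the conditional mean of $\kappa$ at a later time with residual variance $v$. The martingale $g$ has diffusion coefficient $\partial_\omega g=-\kappa$, so the Itô isometry gives
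$$k'(v)=-\mathbb E[\kappa^2]\le0,\qquad (vk(v))'=\mathbb E[\kappa(1-v\kappa)]\ge0.\tag{8}$$

Suppose that $\gamma_1,\dots,\gamma_{t-1}$ are determined, with $\gamma_0=0$. The equations at step $t$ have the form $\gamma_s=K_s(V_s(\gamma))$ for $s\le t$. By (8), $K_s$ is positive, bounded, Lipschitz and nonincreasing, and $vK_s(v)$ is nondecreasing. The right side is a continuous, bounded, monotone map of $\{\gamma\ge\gamma_{t-1}\}$ into itself. Iterating it from $\gamma_{t-1}$ produces a solution.

For uniqueness, suppose that $\gamma,\gamma'$ are solutions with $c=\max_{s\le t}\gamma_s/\gamma_s'>1$. Since the covariances are bounded and $V_s(0)>0$,
$$V_s(\gamma)\ge V_s(c\gamma')>V_s(\gamma')/c .$$
The two monotonicity properties of $K_s$ then give $\gamma_s\le\gamma_s'\max\{1,V_s(\gamma')/V_s(\gamma)\}<c\gamma_s'$ for all $s\le t$. This contradicts the definition of $c$. ∎

### C.2 Variances and one-sample posteriors

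Run Scheme 1 with the buffers of any learner with $m=o(d^2)$. For $s\le t$, let $\hat\gamma_{s,t}$ be $1/d$ times the sum of $\bar\kappa_i$ over task $s$. Here a live sample is evaluated at step $t$, and any other sample at the step when it was discarded. Set $\hat\gamma_{s,t}=0$ for $s>t$.

**Lemma C.1.** *At step $t$, $\;\hat v_s\approx V_s(\hat\gamma_t)$ for $0\le s\le T$.*

**Proof.** Apply Lemma B.3 with $\mathcal D=\mathcal A_t$. Then $\mu_{\mathcal D}$ is Gaussian with precision $I+\sum_s\hat\gamma_{s,t}\Sigma_s$. Its mean is $\approx w_t$, because $w_t$ is recorded in $\mathcal G$. The quantity $\|w-w_t\|^2_{\Sigma_s}/d$ concentrates at $\hat v_s$ under $\mu_t$, and at the corresponding normalized trace under $\mu_{\mathcal D}$. By Lemma B.3, the two values agree up to $o(1)$. These traces are uniformly Lipschitz in $\gamma$, so they converge to $V_s$ uniformly on compact sets. ∎

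Let $\pi_{y,\omega,v}$ be the law with density proportional to $\exp\big(-\frac{(z-\omega)^2}{2v}-\ell_s(y,z)\big)$.

**Lemma C.2.** *Fix $s\le t$ and $\epsilon>0$. With probability tending to one, all but $\epsilon d$ live samples $i$ from task $s$ have the following two properties. The law of $x_i^\top w$ under $\mu_t$ is within $\epsilon$ of $\pi_{y_i,\omega_i,\hat v_s}$ in $W_2$. Also, $|\bar\kappa_i-\kappa_s(y_i,\omega_i,\hat v_s)|\le\epsilon$.*

**Proof.** For $f\in C_c^\infty(\mathbb R)$, define
$$\mathcal T_if(z)=f(z)\big(z-\omega_i+\hat v\,\ell_i'(z)\big)-\hat vf'(z).$$
Use the construction of App. B.2 with $\mathcal D=\mathcal A_t$, taking as optional bits the signs $a_i$ of $\langle\mathcal T_if(z_i)\rangle$. Let $\phi_i=a_if(z_i')$, and apply (6) with $D=R\phi(Pu')^\top/\sqrt d$. This gives
$$\mathbb E\Big[\frac{\phi^\top Yu'}{\sqrt d}-\frac{\|Pu'\|^2}{d}\Big(\phi^\top Rg'+\sum_iR_{ii}a_if'(z_i')\Big)+\phi^\top Bu'\Big]=0.$$
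By Lemma B.2, $Yu'/\sqrt d\approx z'-\bar z$, $\;Rg'\approx g'-\bar g$, $\;Bu'\approx0$ and $\|Pu'\|^2/d\approx\hat v$. Also $\sum_i(1-R_{ii})\le1$ and $\omega=\bar z-\hat v\bar g$. Hence $\mathbb E\sum_ia_i\mathcal T_if(z_i')=o(d)$.

The function $\mathcal T_if$ is Lipschitz with constant $C_f(1+|\omega_i|+|y_i|)$. Since $z'\approx z$, the Cauchy–Schwarz inequality lets us replace $z'$ by $z$. By the choice of signs,
$$\mathbb E\sum_i\big|\langle\mathcal T_if(z_i)\rangle\big|=o(d).$$

Now choose $i$ uniformly from task $s$, and work on the event that it is live. The tuple consisting of $y_i$, $\omega_i$, $\hat v$ and the $\mu_t$-law of $z_i$ is tight. For the last entry this holds in $W_2$, by (F1). In any subsequential limit, that law annihilates $\mathcal Tf$ for a countable dense set of $f$. The only probability law with this property is $\pi_{y,\omega,v}$. Finally, $\mathbb E\ell''-\operatorname{Var}\ell'$ is continuous in $y$ and in the law, and it equals $\kappa_s(y,\omega,v)$ at $\pi_{y,\omega,v}$. ∎

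### C.3 Proof of Theorem 5(a)

For each task $s$, form the empirical distribution of the tuples $(y,z,\tau,\omega_s,\dots,\omega_\tau)$ of its samples. Here $z=x_i^\top w^\star$, $\tau$ is the last step at which the sample is live, and $\omega_t$ is the score $\omega_i$ that the scheme assigns to it at step $t$.

These random measures and the $\hat\gamma_t$ are jointly tight. Pass to a subsequence along which they converge in law, and fix a typical realization of the limit. Write $\gamma_t$ for the limit of $\hat\gamma_t$ and $v_t=V_s(\gamma_t)$. The limiting measure has two properties.

1. We have $z\sim\mathcal N(0,V_s(0))$ and $y\sim e^{-\ell_s(\cdot,z)}$.
2. On $\{\tau\ge t\}$, the law of $z$ given $(y,\omega_s,\dots,\omega_t,\mathbf 1\{\tau>t\})$ is $\pi_{y,\omega_t,v_t}$.

The first is the law of large numbers. For the second, take an empirical average of a bounded Lipschitz function of $z$ and the conditioning variables. The latter are $\mathcal F_t$-measurable. By Proposition B.1, we may replace $w^\star$ by a sample from $\mu_t$. By (F1), we may then replace the average by its $\mu_t$-mean. Lemmas C.1 and C.2 identify that mean.

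Now fix $y$, multiply the conditional law by $e^{\ell_s(y,z)}$, and normalize. Under this new law, $z\sim\mathcal N(0,V_s(0))$ by property 1. By property 2, on $\{\tau\ge t\}$ the residual $z-\omega_t$ is $\mathcal N(0,v_t)$ and is independent of the scores and decisions up to step $t$.

Put $\omega_{s-1}=0$ and $v_{s-1}=V_s(0)$. Condition on the scores and decisions up to step $t-1$, on the event $\{\tau\ge t\}$. Then
$$z-\omega_{t-1}=(\omega_t-\omega_{t-1})+(z-\omega_t)$$
writes a $\mathcal N(0,v_{t-1})$ variable as a sum of two independent variables, the second of which is $\mathcal N(0,v_t)$. Dividing characteristic functions shows that $v_t\le v_{t-1}$ and that $\omega_t-\omega_{t-1}\sim\mathcal N(0,v_{t-1}-v_t)$, independently of the past.

Define
$$p_{s,t}(y,\omega)=\Pr(\tau>t\mid y,\ \omega_t=\omega,\ \tau\ge t).$$
By property 2, the reweighting does not change this probability. Undoing the reweighting, induction on $t$ shows that $(y,\omega_t,\mathbf 1\{\tau>t\})$ on $\{\tau\ge t\}$ is distributed as in the scalar model with rule $p$.

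Lemma C.2 now gives $\gamma_{s,t}=\alpha_s\mathbb E[\kappa_{s,\tau_s\wedge t}]$, which is nondecreasing in $t$ by (8). So $\gamma$ is the solution of (1) for $p$. The buffer constraint passes to the limit and gives (2). Therefore $V_0(\gamma_T)\ge G_T^\star(\beta)$ almost surely.

By Proposition B.1 and Lemma C.1,
$$G(w_T)=\mathbb E\,V_0(\hat\gamma_T)+o(1).\tag{9}$$
Every subsequence has a further subsequence to which the argument applies. Hence $\liminf G(w_T)\ge G^\star_T(\beta)$, and Theorem 3 completes the proof. ∎

### C.4 Proof of Theorem 5(b)

Run Scheme 1 with a continuous rule $p$ and uniform thinning. This is an $(O(d\log d),\beta)$-learner, so App. C.3 applies. The selection coins are independent. By the law of large numbers, the limiting rule is $c_tp_{s,t}$, where $c_t\le1$ is the largest factor compatible with (2) at step $t$. By Lemma 4 and induction on $t$, the limit is deterministic, and (9) gives the limiting loss. This settles the case $\beta=0$.

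Now let $\beta>0$, and let $p$ be any feasible rule. Choose continuous rules $p^{(k)}$ that converge to $p$ almost everywhere, for the product of the label measure and Lebesgue measure.

By (8), for $s\le t$ all solutions satisfy $0<\alpha_s\mathbb E\,\kappa_s(y,0,V_s(0))\le\gamma_{s,t}\le C\alpha_s$. So $v_{s,t}$ stays in a compact subset of $(0,V_s(0))$. On this set, the law of $(y,\omega_t)$ has a density and is continuous in total variation. It follows that the expectations in (1) and (2) are jointly continuous in the variances and the rule.

We now argue by induction on $t$. Every limit point of $\gamma_t^{(k)}$ solves the step-$t$ equation for $p$, so $\gamma_t^{(k)}\to\gamma_t$ by uniqueness. Feasibility of $p$ then gives $c_t^{(k)}\to1$. To finish, choose $p$ nearly optimal and $k$ large. ∎

## Appendix D. Proofs for the Special Cases

In the isotropic model all tasks share one variance $v_t$, which is also the loss at step $t$. Equation (1) becomes
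$$\frac1{v_t}=1+\sum_{s\le t}\alpha_s\mathbb E\big[g^2_{s,\tau_s\wedge t}\big].\tag{10}$$

### D.1 Proof of Corollary 6

Write the last equation of (10) as $1/v=1+K_p(v)$. By the martingale property, $K_p(v)$ is a term that does not depend on the last selection, plus the total of (3) over the kept samples. For fixed $v$, it is therefore maximized by keeping the samples with the largest values of (3).

Let $K^\star(v)$ be this maximum. It is bounded and Lipschitz by (8). If $v$ solves the equation for some feasible rule, then $1/v\le1+K^\star(v)$. The opposite inequality holds near zero. So $1/v=1+K^\star(v)$ has a smallest solution $v^\star$, and $v^\star\le v$. The rule that maximizes $K_p(v^\star)$ has $v^\star$ as its solution, and is therefore optimal. ∎

### D.2 Proof of Corollary 8

By Lemma 4, $\gamma_{s,t}=\alpha_s\mathbb E[1/(\sigma_s^2+v_{s,\tau_s\wedge t})]$. This depends on the rule only through the law of $\tau_s$, which is determined by the retained fractions. App. C.3, uniqueness and Theorem 3 give the first claim.

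In the isotropic model, let $b_t$ be the buffer size divided by $d$. Subtracting consecutive equations (10) gives the stated recursion. Any learner can pad its buffers to the maximal size and ignore the padding, so $b_t=\min(\beta,\alpha t)$ is optimal. ∎

### D.3 Proof of Theorem 9

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Here $g=\partial_\omega\log\Phi\big(y\omega/\sqrt{\sigma^2+v}\big)$, and
$$\mathbb E[g^2\mid\omega]=\frac{1}{\sigma^2+v}\,\chi\Big(\frac{\omega}{\sqrt{\sigma^2+v}}\Big),\qquad\chi(u)=\frac{\varphi(u)^2}{\Phi(u)\Phi(-u)}\le C(1+|u|)e^{-u^2/2}.$$
Let $\Psi(v)=\mathbb E[g^2]$ with $\omega\sim\mathcal N(0,1-v)$. Then $\Psi(v)\le C/\sqrt v$, uniformly in $\sigma$. Since $g^2$ is a submartingale, (10) gives, for every rule,
$$1+\alpha\sum_{s\le t}\Psi(v_s)\le\frac1{v_t}\le1+\alpha t\,\Psi(v_t).\tag{11}$$
In particular, $v_t$ stays bounded away from zero as $\sigma\to0$. For the rules used below, limit points of the solutions solve (10) with $\sigma=0$. The monotonicity properties from (8) persist in this limit, so that solution is unique. We may therefore set $\sigma=0$.

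Now $\sqrt v\,\Psi(v)$ is continuous and positive on $(0,1]$. As $v\to0$, it tends to $c_0=(2\pi)^{-1/2}\int\chi$. Put $r_t=v_t^{-1/2}$. By (11), for some $a>0$,
$$2a\sum_{s\le t}r_s\le r_t^2\le1+Ctr_t .$$
The right inequality gives $r_t\le C't$. The left one gives $r_t\ge at$ by induction. Thus $v_t\asymp t^{-2}$, uniformly over rules.

**Joint training.** Here $r_T^2=1+\alpha T\Psi(v_T)$, so $r_T\sim\alpha c_0T$.

**Random replay.** The rule ignores $(y,\omega)$. With $b_t=\min(\beta,\alpha t)$, we therefore have
$$r_t^2-r_{t-1}^2=\alpha\Psi(v_t)+b_{t-1}\big(\Psi(v_t)-\Psi(v_{t-1})\big).$$
The last terms are nonnegative, and their sum up to step $T$ is at most $\beta\Psi(v_T)=O(T)$. Let $S_T=\sum_{t\le T}r_t\asymp T^2$. Then $r_T^2=(\alpha c_0+o(1))S_T$, and hence
$$\sqrt{S_T}-\sqrt{S_{T-1}}=\frac{r_T}{\sqrt{S_T}+\sqrt{S_{T-1}}}\to\frac{\sqrt{\alpha c_0}}2 .$$
So $r_T\sim\alpha c_0T/2$, and the ratio of the losses tends to $4$.

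**Selective replay.** Discard a sample at the first step with $|\omega_t|>K\sqrt{v_t}$. Since $v_t\le v_1<1$, the left side of (2) is at most
$$\alpha t\Pr\big(|\omega_t|\le K\sqrt{v_t}\big)\le\alpha tK\sqrt{v_t/(1-v_t)}\le C_1K .$$
Taking $K=\beta/(2C_1)$ makes the rule feasible, also for all sufficiently small $\sigma>0$.

Let $\Pr^*$ be the law of the path reweighted by $g_T^2/\Psi(v_T)$. By (10),
$$r_T^2\ge\alpha\Psi(v_T)\sum_{s\le T}\big(1-{\Pr}^*(\tau_s<T)\big).\tag{12}$$
After averaging over $y$, the weight depends only on $\omega_T$. By the bound on $\chi$, the variable $\omega_T/\sqrt{v_T}$ is sub-Gaussian under $\Pr^*$, uniformly for large $T$. Given $\omega_T$, the earlier path remains a Brownian bridge.

Let $q=1-v_T$, and read the bridge backward in time. For an independent Brownian motion $\tilde W$,
$$\omega_t=\frac{1-v_t}{q}\,\omega_T+\tilde W(v_t-v_T)-\frac{v_t-v_T}{q}\,\tilde W(q).$$
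Consequently,
$$\frac{|\omega_t|}{\sqrt{v_t}}\le\frac{|\omega_T|}{\sqrt{v_T}}+\frac{|\tilde W(q)|}{\sqrt q}+\frac{\sup_{x\le v_t}|\tilde W(x)|}{\sqrt{v_t}} .$$
Split $[v_T,v_s]$ into dyadic intervals, and apply the reflection principle on each. Since $v_s/v_T\le C(T/s)^2$,
$${\Pr}^*(\tau_s<T)\le C\big(1+\log(T/s)\big)e^{-cK^2}.$$
The average of $1+\log(T/s)$ over $s\le T$ is at most $2$. So (12) gives
$$r_T\ge\big(1-2Ce^{-cK^2}-o(1)\big)\alpha c_0T .$$
This proves the second bound when $\beta$ is large. For the remaining values of $\beta$, it follows from the first limit after enlarging $C$. ∎
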